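\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[Asymptotically best trapezoidal rules]{Trapezoidal rules that are
asymptotically best rational approximations to fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of $\cL^{-\alpha}$, for a fixed $\alpha\in(0,1)$ and a
self-adjoint operator $\cL$, by the trapezoidal rule after a change of variable.
For spectra in $[1,+\infty)$ we give an explicit transform, depending on $\alpha$
and on the number $n$ of nodes, whose worst-case error is
$(1+o(1))\,4^{1+\alpha}\sin(\alpha\pi)e^{-2\pi\sqrt{\alpha n}}$. This is the error
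of the best real rational approximation of degree $n$, constant included. If a
multiple of the identity is added, a bounded number of extra nodes suffices to
match or beat the best approximation for all large $n$. A second transform treats
spectra in $[1,\Lambda]$. Together, the two rules are optimal up to a factor
$1+\cO(n^{-1/6})$, uniformly in $1<\Lambda\le+\infty$. The shifts and their weights
are positive. They are obtained by inverting an explicit increasing function at
the zeros of a Bessel function or of a Jacobi polynomial.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cL$ be a self-adjoint operator in a Hilbert space, with spectrum in
$[1,+\infty)$, and let $\alpha\in(0,1)$. Solving a fractional diffusion problem
amounts to applying $\cL^{-\alpha}$ to a vector. This is commonly done by means of
a rational approximation of $\lambda^{-\alpha}$, at the cost of one inversion of a
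shifted operator for each pole. A simple source of such approximations is the formula
\begin{equation}\label{int}
\lambda^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_0^{+\infty}\frac{s^{-\alpha}}{\lambda+s}\,ds .
\end{equation}
After a change of variable $s=\psi(x)$, scaled so that the nodes are
$x=1,\dots,n$, the trapezoidal rule gives
\begin{equation}\label{rule}
r_\psi(\lambda)=\frac{\sin(\alpha\pi)}{\pi}\sum_{\ell=1}^{n}
\frac{\psi(\ell)^{-\alpha}\,\psi'(\ell)}{\lambda+\psi(\ell)} .
\end{equation}

The single-exponential transform was analyzed by Bonito and Pasciak \cite{BP}.
Aceto and Novati \cite{AN} obtain for it the rate
$\exp(-\pi\sqrt{2\alpha(1-\alpha)n})$. They also study a double-exponential
transform, with a scale parameter that depends on $n$ and balances the two largest
values of the error on $[1,+\infty)$, and they arrive at an estimate of type
$\exp(-c\sqrt{n/\ln n})$. Both rates fall short of what rational functions can do.
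By a theorem of Stahl \cite{St}, which followed work of Ganelius \cite{Ga}, the
least uniform error on $[1,+\infty)$ of a real rational function of degree $n$ is
\begin{equation}\label{stahl}
(1+o(1))\,4^{1+\alpha}\sin(\alpha\pi)\,e^{-2\pi\sqrt{\alpha n}} .
\end{equation}
Best approximations are used in practice \cite{HLMMV}, but they are computed by a
nonlinear iteration in all the coefficients (see \cite{Ho}).

Trefethen, Nakatsukasa and Weideman \cite{TNW} observed that good poles are
\emph{tapered}: their density on a logarithmic scale decreases linearly.
Herremans, Huybrechs and Trefethen \cite{HeHT} combined tapered poles with a
polynomial of degree $\cO(\sqrt n)$ to reach the exponent in (\ref{stahl}), and this
rate was proved for general $\alpha$ in \cite{XYW} (see also \cite{XXYZ}). Xue and
Zhang \cite{XZ} found the exact error constant of a scheme of this kind. To our
knowledge none of these constructions is known to reach the constant in
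(\ref{stahl}), and a constant factor in the error is worth a multiple of $\sqrt n$
inversions. On a bounded interval, Hale, Higham and Trefethen \cite{HHT} showed
that for $\alpha=1/2$ a trapezoidal rule in elliptic coordinates essentially
reproduces Zolotarev's best relative approximation. For other exponents, nearly
optimal interpolation points are known \cite{BBL}, but the poles still have to be
computed from them.

In this work we show that, asymptotically, the trapezoidal rule loses nothing.
Instead of balancing two values of the error, we choose the transform so that the
whole envelope of the error is flat. This condition is a Dirichlet problem in a
strip, which can be solved in closed form. For fixed $\alpha$ and $n\to+\infty$ we
obtain the following results, where the comparison is always with real rational
functions.
\begin{itemize}
\item For an explicit $\psi$, depending on $n$, the uniform error of (\ref{rule}) on
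$[1,+\infty)$ is given by (\ref{stahl}) (Theorem \ref{thU}).
\item If an explicit constant is added to (\ref{rule}), which costs no inversion,
then $n+m$ nodes are at least as accurate as the best approximation of degree $n$,
with $m$ independent of $n$ (Theorem \ref{thU}).
\item For every $1<\Lambda\le+\infty$, one of two explicit rules, again with a
constant term, is within a factor $1+\cO(n^{-1/6})$ of the best approximation on
$[1,\Lambda]$, uniformly in $\Lambda$. For fixed finite $\Lambda$ the factor is
$1+\cO(1/n)$ (Theorems \ref{thB} and \ref{thAll}).
\end{itemize}
The theorems also cover stronger norms, such as the energy norm, and the relative
error on bounded intervals. The proofs do not use (\ref{stahl}).

Besides tapering and elliptic coordinates, we borrow a way of treating the
singularity of (\ref{int}) at $s=0$. We rely on the quadrature at Bessel zeros
studied by Ogata \cite{Og} and on the Gauss--Jacobi, or Pad\'e, approximation used
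in \cite{AN0}, and we transplant them by an analytic map as in \cite{HT}. What is
new is the choice of the map and the proof that the resulting rules are optimal.

Section \ref{sec2} derives an exact error formula for a general class of
transforms. Section \ref{sec3} applies it to unbounded operators and Section
\ref{sec4} to bounded ones. Section \ref{sec5} contains some final comments.

\section{A general error formula for the trapezoidal rule}\label{sec2}

We fix $0\le\beta\le\alpha$ and set $\gamma=\alpha-\beta$. For a rational function
$r$ and $1<\Lambda\le+\infty$ let
\[
E(r;\Lambda)=\sup_{1\le\lambda<\Lambda}\lambda^{\beta}\,|\lambda^{-\alpha}-r(\lambda)| .
\]
By the spectral theorem, this is the supremum of
$\|\cL^\beta(\cL^{-\alpha}-r(\cL))\|$ over all self-adjoint $\cL$ with spectrum in
$[1,\Lambda]$. The values $\beta=0$, $\alpha/2$ and $\alpha$ give the absolute, the
energy and the relative error. We write $E_n^*(\Lambda)$ for the infimum of
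$E(r;\Lambda)$ over the quotients $r$ of real polynomials of degree at most $n$.
Unless otherwise stated, $C$ and the constants in $\cO(\cdot)$ depend only on
$\alpha$ and $\beta$.

Our lower bounds come from the classical argument of de la Vall\'ee Poussin.

\begin{lemma}\label{dlvp}
Let $r$ be real, of degree at most $n$ and without poles in $[1,\Lambda]$. If
$\lambda^\beta(\lambda^{-\alpha}-r(\lambda))$ has alternating signs and modulus at
least $\varepsilon>0$ at $n+j+2$ increasing points of $[1,\Lambda]$, then
$E_j^*(\Lambda)\ge\varepsilon$.
\end{lemma}

\begin{proof}
If $\hat r$ had degree at most $j$ and $E(\hat r;\Lambda)<\varepsilon$, then
$r-\hat r$ would change sign $n+j+1$ times. But its numerator has degree at most $n+j$.
\end{proof}

We work with transforms of the form
\begin{equation}\label{psi}
\psi=S\circ\Phi^{-1}\circ X^{-1}.
\end{equation}
The map $S$ is adapted to the spectrum, $X$ takes care of the endpoint
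singularities, and $\Phi$ distributes the nodes. We treat together the unbounded
case (U), where $\Lambda=+\infty$, and the bounded case (B).

\subsection{The map $S$}

In case (U) we set
\[
P=+\infty,\qquad S(u)=\sinh^2u,\qquad L(u)=\cosh^2u .
\]
In case (B) we use the Jacobi elliptic functions of modulus $\sqrt{1-1/\Lambda}$,
with complete integrals $K$ and $K'$ \cite[Chapter 22]{DLMF}, and we set
\[
P=\frac{\pi K}{2K'},\qquad S(u)=\operatorname{sc}^2(Ku/P),\qquad
L(u)=\operatorname{nd}^2(Ku/P).
\]
In both cases $S$ is even, it has period $i\pi$, and $S(u+i\pi/2)=-L(u)$. In case
(B) it also has period $2P$. Up to this period, its only zero in $|\Im u|<\pi$ is a
double zero at $0$, and its only pole is a double pole at $P$, in case (B). Both
$S$ and $L$ map the rectangle $0<\Re u<P$, $0<\Im u<\pi/2$ onto the upper
half-plane. On $(0,P)$, $S$ increases from $0$ to $+\infty$ and $L$ increases from
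$1$ to $\Lambda$. Finally, $L$ maps the strip $|\Im u|<\pi/2$ into
$\mathbb C\setminus(-\infty,0]$.

\subsection{The map $X$}

Let $N=n+1/2$. For $\nu=\pm\alpha$ and $0<\Re z<z_\infty$ we define
\begin{align*}
\text{(U)}\quad& y_\nu(z)=\sqrt z\,J_\nu(z), && z_\infty=+\infty,\\
\text{(B)}\quad& y_\nu(z)=\sqrt{\sin\theta}\,\tan^{\nu}(\theta/2)\,
P_n^{(\nu,-\nu)}(\cos\theta),\quad\theta=z/N, && z_\infty=N\pi,
\end{align*}
where $J_\nu$ is the Bessel function and $P_n^{(\nu,-\nu)}$ the Jacobi polynomial.
We set $\Omega=y_\alpha/y_{-\alpha}$. The zeros $z_1<z_2<\cdots$ of $y_{-\alpha}$ are
real and simple, because $|\alpha|<1$. In case (B) there are $n$ of them. In case (U)
we have $z_\ell=(\ell-\alpha/2-1/4)\pi+\cO(1/\ell)$ \cite[Chapter 15]{Wa}, and we
assume $n$ so large that $z_n<n\pi<z_{n+1}$.

The functions $y_{\pm\alpha}$ solve the same equation of the form $y''+Qy=0$ (see
\cite[(4.24.2)]{Sz} for case (B)). Hence $\Omega'$ is a constant multiple of
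$y_{-\alpha}^{-2}$. The constant is positive, since $\Omega$ increases from $0$ near
$z=0$. Therefore the conditions
\begin{equation}\label{X}
\Omega(z)=\cos(\alpha\pi)-\sin(\alpha\pi)\cot(\pi X(z)),\qquad X(0^+)=\alpha,
\end{equation}
define an analytic function $X$ on $(0,z_\infty)$, with $X'>0$ and $X(z_\ell)=\ell$.
For $\alpha=1/2$ it is just $X(z)=z/\pi+1/2$. By (\ref{X}),
\[
\omega_\ell:=-\operatorname*{res}_{z_\ell}\Omega
=-\frac{y_\alpha(z_\ell)}{y_{-\alpha}'(z_\ell)}=\frac{\sin(\alpha\pi)}{\pi X'(z_\ell)} .
\]
Thus $X$ never has to be evaluated, and the rule (\ref{rule}) with the transform
(\ref{psi}) reads
\begin{equation}\label{nodes}
r_\psi(\lambda)=\sum_{\ell=1}^n\frac{w_\ell}{\lambda+S(u_\ell)},\qquad
\Phi(u_\ell)=z_\ell,\qquad
w_\ell=\omega_\ell\,\frac{S(u_\ell)^{-\alpha}S'(u_\ell)}{\Phi'(u_\ell)} .
\end{equation}

The error will be expressed through $\delta(z)=1-e^{-i\alpha\pi}\Omega(z)$.

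\begin{lemma}\label{lemd}
There is $y_0=y_0(\alpha)$ such that, for $0<\Re z<z_\infty$ and $y=\Im z>0$,
\[
\frac{\delta(z)}{2\sin(\alpha\pi)e^{2iz}}=
\begin{cases}
1+\cO\bigl(|z|^{-1}+(1+y^{-1})e^{-2y}\bigr)&\text{in case (U), if }|z|\ge y_0,\\
1+\cO\bigl(y^{-1}+n^{-1}\bigr)&\text{in case (B), if }y\ge y_0,\ n\ge y_0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Up to a constant factor that is the same for $\nu=\alpha$ and $\nu=-\alpha$,
\begin{equation}\label{hank}
y_\nu(z)=e^{i(z-\nu\pi/2-\pi/4)}h(z)+e^{-i(z-\nu\pi/2-\pi/4)}h(-z),
\end{equation}
where $h(z)=\int(1-\zeta t)^{\alpha-1/2}q(t)\,dt$, $q$ is a probability density, and
\begin{align*}
\text{(U)}\quad&\zeta=\frac1{2iz},&& q(t)\propto t^{\alpha-1/2}e^{-t},\quad t>0,\\
\text{(B)}\quad&\zeta=\frac1{N(1-e^{-2iz/N})},&&
q(t)\propto t^{\alpha-1/2}(1-t/N)^{n-\alpha},\quad 0<t<N.
\end{align*}
In case (U) this is Hankel's representation \cite[\S7.2]{Wa}. In case (B), Euler's
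integral gives $h(z)={}_2F_1(\frac12+\alpha,\frac12-\alpha;N+1;N\zeta)$, and
(\ref{hank}) is the analytic continuation of the classical formula
\cite[\S\S3.4--3.5]{Er} for the Legendre function of degree $n$ and order $-\nu$ on
the cut. The constant factor is
$\Gamma(n+1+\nu)\Gamma(n+1-\nu)/(\sqrt{2\pi}\,n!\,\Gamma(N+1))$.

For $n\ge3$ we have $q(t)\le Ct^{\alpha-1/2}e^{-t/2}$. Moreover
\[
|(1-w)^{\alpha-1/2}-1|\le C|w|\bigl(1+\bigl|1-|w|\bigr|^{-1/2}\bigr),\qquad w\notin[1,+\infty).
\]
Integrating, we get $h=1+\cO(|\zeta|)$ for $|\zeta|\le1$. Hence $h(\pm z)-1$ is
$\cO(1/|z|)$ in case (U), and $\cO(1/y+1/n)$ in case (B), where
$|\zeta|\le 1/N+1/(2y)$. By (\ref{hank}),
\[
\delta(z)=\frac{2\sin(\alpha\pi)\,Z}{1-ie^{i\alpha\pi}Z},\qquad Z=e^{2iz}\frac{h(z)}{h(-z)},
\]
and case (B) follows. In case (U) the harmonic function $\ln|h(z)/h(-z)|$ is
$\cO(1/|z|)$ and vanishes on the real axis, so it is also $\cO(y/|z|)$. Therefore
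$|Z|\le e^{-y}$ for large $|z|$. The denominator then has modulus at least
$y/(1+y)$, which gives the claim.
\end{proof}

\subsection{The error}

From now on $d=3\pi/4$.

\begin{definition}
A function $\Phi$ is \emph{admissible} if it is analytic in the strip
$|\Im u|\le d$, odd, real on the real axis, and $\Re\Phi'>0$ in the strip. In case
(U) we also require $\Phi(u)\to n\pi$ uniformly as $\Re u\to+\infty$. In case (B)
we require $\Phi(u+2P)=\Phi(u)+2N\pi$.
\end{definition}

An admissible $\Phi$ is injective, $\Im\Phi(u)$ has the sign of $\Im u$, and
$0<\Re\Phi(u)<z_\infty$ for $0<\Re u<P$. The transform (\ref{psi}) then maps an open
interval, whose integer points are $1,\dots,n$, increasingly onto $(0,+\infty)$.
In particular the shifts and the weights in (\ref{nodes}) are positive.

Consider $A(u)=S(u)^{-\alpha}\Omega(\Phi(u))$ on $(0,P)$. The quotient $\Phi^2/S$ in
case (U), and $\tan^2(\Phi/2N)/S$ in case (B), is analytic, even and free of zeros
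in the strip. The function $A$ is the $\alpha$-th power of this quotient times an
even meromorphic function of $\Phi$. So $A$ extends to an even meromorphic function
in the strip, with period $2P$ in case (B), and its poles are the points
$\pm u_\ell$. For $0<\Im u\le d$ we put
\[
F(u)=L(u-i\pi/2)^{-\alpha},\qquad \Delta(u)=F(u)-A(u).
\]
Then $\Delta(-\bar u)=\overline{\Delta(u)}$. Since $F=e^{i\alpha\pi}S^{-\alpha}$ just
above $(0,P)$, we have
\begin{equation}\label{Delta}
\Delta(u)=F(u)\,\delta(\Phi(u)),\qquad 0<\Re u<P .
\end{equation}

\begin{proposition}\label{properr}
Let $\Phi$ be admissible, and let $a_0=0$ in case (U) and $a_0=A(P)$ in case (B).
For real $v$ and $\lambda=L(v)$,
\begin{equation}\label{err}
\lambda^{-\alpha}-r_\psi(\lambda)-a_0=2\Re\Delta(v+i\pi/2)+I(\lambda),
\end{equation}
where
\[
I(\lambda)=\frac1{2\pi i}\int_{-P+id}^{P+id}\Delta(u)\,G_\lambda(u)\,du,\qquad
G_\lambda=\frac{S'}{\lambda+S}.
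\]
\end{proposition}

\begin{proof}
By symmetry and continuity we may assume $0<v<P$. The function $G_\lambda$ is odd
about $0$ and about $i\pi/2$. In the strip it has residue $1$ at the four points
$\pm v\pm i\pi/2$ and, in case (B), residue $-2$ at $P$.

We integrate $FG_\lambda$ around the strip $|\Im u-\pi/2|\le\pi/4$, and $AG_\lambda$
around the strip $|\Im u|\le d$. In case (B) we use one period, and the vertical
sides cancel. In case (U) they do not contribute, because $F$ and $A$ decay like
$e^{-2\alpha|\Re u|}$. By oddness, the two horizontal sides contribute equally. The
residue of $AG_\lambda$ at $\pm u_\ell$ is $-w_\ell/(\lambda+S(u_\ell))$. Hence,
integrating from $-P+id$ to $P+id$,
\[
\frac1{2\pi i}\int FG_\lambda=-\lambda^{-\alpha},\qquad
\frac1{2\pi i}\int AG_\lambda=r_\psi(\lambda)+a_0-2\Re A(v+i\pi/2).
\]
We subtract and use $F(v+i\pi/2)=\lambda^{-\alpha}$.
\end{proof}

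By Lemma \ref{lemd} and (\ref{Delta}), the first term on the right of (\ref{err}),
multiplied by $\lambda^\beta$, is close to
\begin{equation}\label{env}
4\sin(\alpha\pi)\,\lambda^{-\gamma}e^{-p(v)}\cos\chi(v),\qquad\text{where}\quad
\chi(v)+ip(v)=2\Phi(v+i\pi/2)
\end{equation}
and $\chi$, $p$ are real. The phase $\chi$ increases from $\chi(0)=0$. To obtain
equioscillation we therefore look for a harmonic function $\Im\Phi$ that vanishes
on the real axis and for which $p(v)+\gamma\ln L(v)$ is constant.

\section{The transform for unbounded operators}\label{sec3}

In this section we are in case (U) and $\gamma>0$. The key identity is
\begin{equation}\label{key}
\frac2\pi\int_0^{\pi/2}\Re\bigl[(v+i\eta)\coth(v+i\eta)\bigr]\,d\eta=\ln(2\cosh v).
\end{equation}
Indeed, by the Cauchy--Riemann equations the derivative of the left-hand side is
$\frac2\pi\Im[(v+i\pi/2)\tanh v]=\tanh v$, and both sides are $v+o(1)$ as
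$v\to+\infty$. Thus $\Phi'(u)=\frac{2\gamma}{\pi}(T-u\coth u)$ makes the envelope in
(\ref{env}) exactly flat. This function changes sign near $u=T$, so we round it off
over a length $R$. We define
\begin{equation}\label{PhiU}
\Phi(u)=\frac{2\gamma}{\pi}\int_0^u\rho(t)\,dt,\qquad
\rho(u)=R\ln\Bigl(2\cosh\frac TR+2\cosh\frac uR\Bigr)-u\coth u .
\end{equation}
With $b(w)=R\ln(1+e^{w/R})$ we can also write
\begin{equation}\label{rho}
\rho(u)=T-u\coth u+b(u-T)+b(-u-T).
\end{equation}
In terms of the dilogarithm,
\begin{align*}
\frac{\pi}{2\gamma}\Phi(u)={}&Tu-\frac{u^2}2-\frac{\pi^2}{12}-u\ln(1-e^{-2u})
+\frac12\operatorname{Li}_2(e^{-2u})\\
&-R^2\operatorname{Li}_2(-e^{(u-T)/R})+R^2\operatorname{Li}_2(-e^{-(u+T)/R}),\qquad u>0 .
\end{align*}
The right-hand side tends to $T^2/2+\pi^2R^2/6-\pi^2/12$ as $u\to+\infty$. Hence
$\Phi(+\infty)=n\pi$ if we take
\begin{equation}\label{T}
T=\pi\sqrt{\frac n\gamma-\frac{R^2}3+\frac16}.
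\end{equation}
Our approximation is $r_n=r_\psi+a$, where
\begin{equation}\label{a}
a=\begin{cases}1-r_\psi(1)-\varepsilon_T,&\beta=0,\\ 0,&\beta>0,\end{cases}
\qquad \varepsilon_T=4^{1+\gamma}\sin(\alpha\pi)\,e^{-2\gamma T}.
\end{equation}

Only for the lower bound, we also use the rule $\tilde r_n$ obtained in the same way from
\[
\tilde\rho(u)=\rho(u)+g\Bigl(\frac{u-T}R\Bigr)-g\Bigl(\frac{u+T}R\Bigr),\qquad
g(w)=\frac{\sinh(w/2)}{\cosh w}.
\]
Since $g$ is odd, $\tilde\rho$ is even and has the same integral as $\rho$.

Let $c=\gamma/8$ if $\beta=0$, and $c=\min(\gamma/8,\beta)$ otherwise. We assume
\begin{equation}\label{hyp}
R\ge R_0,\qquad T\ge R^2,
\end{equation}
where $R_0\ge1/c$ is a sufficiently large constant that depends on $\alpha$ and
$\beta$. It is important that the constants $C$ below do not depend on $R$.

\subsection{Behavior of the transform in the strip}

Let $u=t+i\eta$, with $t\ge0$ and $|\eta|\le d$. We write $\xi=t-T$ and
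$\xi_\pm=\max(\pm\xi,0)$, and we shall often use
\begin{equation}\label{el}
|\xi|+Re^{-|\xi|/R}\ge R .
\end{equation}
For $\xi\le0$ we have
$\Re b(\xi+i\eta)\ge R\ln(1+\frac12e^{\xi/R})\ge\frac R3e^{\xi/R}$. Since
$b(w)=w+b(-w)$, it follows that for every $t\ge0$
\begin{equation}\label{b}
\Re\bigl[b(u-T)+b(-u-T)\bigr]\ge\xi_++\frac R3e^{-|\xi|/R}.
\end{equation}
Next, $g(w)=e^{-w/2}(1-e^{-w})/(1+e^{-2w})$. For $|\Im w|\le d/R_0$ this gives
$|g(w)|\le Ce^{-|\Re w|/2}$, and $\Re g(w)\ge\frac14e^{-\Re w/2}$ when $\Re w\ge1$.
As $T/R\ge R_0$, we obtain
\begin{equation}\label{g}
|\tilde\rho-\rho|\le C,\qquad
\Re(\tilde\rho-\rho)\ \begin{cases}\ge0,&\xi\ge R,\\
\le-\frac14e^{-|\xi|/(2R)},&\xi\le-R.\end{cases}
\end{equation}
Finally, $|u\coth u-u|\le Ce^{-t}$. By (\ref{rho}), (\ref{b}) and (\ref{g}), the real
parts of $\rho$ and $\tilde\rho$ are at least
$\xi_-+\frac R3e^{-|\xi|/R}-Ce^{-\xi_+/R}$. Using (\ref{el}) and $R_0\ge12C$, we find
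\begin{equation}\label{mu}
\Re\rho(u),\ \Re\tilde\rho(u)\ \ge\ \mu(t):=\frac56\,\xi_-+\frac R4e^{-|\xi|/R}
\ \ge\ e^{-\gamma\xi_+}.
\end{equation}
Both $\rho$ and $\tilde\rho$ decay exponentially as $t\to+\infty$, so both choices of
$\Phi$ are admissible. Integrating (\ref{mu}) gives
\begin{equation}\label{ImPhi}
\Im\Phi(u)\ge\frac{2\gamma\eta}{\pi}\,\mu(t),\qquad |\Phi(u)|\ge T/C,
\qquad \pi/2\le\eta\le d .
\end{equation}
The second bound comes from $\Im\Phi$ when $t\le T/2$ and from $\Re\Phi$ when
$t\ge T/2$. In particular, Lemma \ref{lemd} applies on the lines $\eta=\pi/2$ and
$\eta=d$.

\subsection{The error in the scalar case}

Let $\lambda=\cosh^2v$ with $v\ge0$. The estimates of this subsection hold for
$\rho$ and for $\tilde\rho$. We denote by $D(v)$ the mean value of
$\Re[\rho(u)-T+u\coth u]$, or of the same expression with $\tilde\rho$, on the
segment from $v$ to $v+i\pi/2$. By (\ref{key}), the envelope in (\ref{env}) is
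\[
4\sin(\alpha\pi)\,\lambda^{-\gamma}e^{-p(v)}=\varepsilon_T\,e^{-2\gamma D(v)} .
\]

We begin with the first term of (\ref{err}), and we take $\xi=v-T$ and $y=p(v)/2$.
We have $D(v)\ge\xi_+-C$ by (\ref{b}) and (\ref{g}), and $y\ge\gamma\mu(v)$ by
(\ref{ImPhi}). Hence (\ref{mu}) and (\ref{el}) give
\[
e^{-2\gamma D(v)}(1+y^{-1})e^{-2y}\le Ce^{-\gamma\xi_+-2\gamma\mu(v)}
\le Ce^{-\gamma(R+|\xi|)/4}.
\]
By Lemma \ref{lemd} we conclude that
\begin{equation}\label{main}
\frac{2\lambda^\beta}{\varepsilon_T}\Re\Delta(v+i\pi/2)=e^{-2\gamma D(v)}\cos\chi(v)
+\cO\bigl(T^{-1}+e^{-\gamma(R+|v-T|)/4}\bigr).
\end{equation}

We turn to $I(\lambda)$. By symmetry it is enough to bound the integrand at
$u=t+id$ with $t\ge0$, and now $\xi=t-T$. There $|F(u)|\le Ce^{-2\alpha t}$ and
$2\Im\Phi(u)\ge3\gamma\mu(t)$. Lemma \ref{lemd}, (\ref{mu}) and (\ref{el}) yield
\begin{equation}\label{Dline}
e^{2\beta t}|\Delta(u)|\le C\varepsilon_T\,e^{-2\gamma\xi+\gamma\xi_+-3\gamma\mu(t)}
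\le C\varepsilon_T\,e^{-\gamma(R+|t-T|)/4}.
\end{equation}
Since $G_\lambda(u)=\tanh(u-v)+\tanh(u+v)$, on the same half-line
\[
|G_\lambda(u)|\le Ce^{-2(v-t)_+},\qquad |G_\lambda(u)-2|\le Ce^{-2(t-v)_+}.
\]
Therefore $\lambda^\beta|G_\lambda|$ if $\beta>0$, and $|G_\lambda-G_1|$ if $\beta=0$,
is at most $Ce^{2\beta t-c(t-v)_+}$. We multiply by $|\Delta|$, use (\ref{Dline}) and
$(T-v)_+\le|t-T|+(t-v)_+$, and integrate. The result is
\begin{equation}\label{rem}
\left.\begin{array}{ll}\lambda^\beta|I(\lambda)|&(\beta>0)\\[2pt]
|I(\lambda)-I(1)|&(\beta=0)\end{array}\right\}
\le C\varepsilon_T\,e^{-\gamma R/4}e^{-c(T-v)_+}.
\end{equation}

It remains to examine $a$ when $\beta=0$. By (\ref{hyp}),
$|D(0)|\le CRe^{-T/(2R)}\le C/T$. So (\ref{err}) and (\ref{main}), taken at $v=0$,
together with (\ref{Dline}) give
\begin{equation}\label{abound}
a=I(1)+\cO(\varepsilon_T/T),\qquad |a|\le C\varepsilon_T\bigl(e^{-\gamma R/4}+T^{-1}\bigr).
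\end{equation}
Inserting (\ref{main}), (\ref{rem}) and (\ref{abound}) in (\ref{err}), we have proved
the following statement.

\begin{proposition}\label{propU}
Under (\ref{hyp}), for $r=r_n$ or $r=\tilde r_n$, with the corresponding $D$ and
$\chi$, and for all $\lambda=\cosh^2v$, $v\ge0$,
\[
\frac{\lambda^\beta(\lambda^{-\alpha}-r(\lambda))}{\varepsilon_T}
=e^{-2\gamma D(v)}\cos\chi(v)+\cO(T^{-1})+\cO\bigl(e^{-\gamma R/4}e^{-c(T-v)_+}\bigr).
\]
\end{proposition}

\subsection{Comparison with the minimax error}

We now show that the rounding in (\ref{PhiU}) absorbs the last term of Proposition
\ref{propU}. Let
\[
\mathcal E_n=4^{1+\gamma}\sin(\alpha\pi)\,e^{-2\pi\sqrt{\gamma n}} .
\]

\begin{theorem}\label{thU}
Let $0\le\beta<\alpha<1$, and let $r_\psi$ and $r_n=r_\psi+a$ be defined by
(\ref{nodes}), (\ref{PhiU}), (\ref{T}) and (\ref{a}). There is $R_0=R_0(\alpha,\beta)$
such that the following holds as $n\to+\infty$.
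\begin{enumerate}
\item[(i)] For fixed $R\ge R_0$, both $E(r_n;+\infty)$ and $E_n^*(+\infty)$ equal
$\mathcal E_n(1+\cO(n^{-1/2}))$, with constants that may depend on $R$. Moreover,
there is an integer $m=m(\alpha,\beta,R)$ such that
\[
E(r_{n+m};+\infty)\le E_n^*(+\infty)\qquad\text{for all large }n .
\]
\item[(ii)] For $R=(2/\gamma)\ln n$, the trapezoidal sum without constant term satisfies
\[
E(r_\psi;+\infty)=\mathcal E_n\bigl(1+\cO(n^{-1/2}\ln^2n)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases (\ref{hyp}) holds for large $n$, and by (\ref{T})
\begin{equation}\label{eT}
\varepsilon_T=\mathcal E_n\bigl(1+\cO(R^2n^{-1/2})\bigr).
\end{equation}
We write $\xi=v-T$.

\emph{Upper bound.} For $r_n$, (\ref{b}) and (\ref{el}) give
$D(v)\ge\frac R3e^{-\xi_-/R}$. Since $R\ge1/c\ge8/\gamma$, we get
$2\gamma D(v)\ge e^{-c\xi_-}$, and so
\[
e^{-2\gamma D(v)}\le1-\tfrac12e^{-c\xi_-}.
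\]
If $R_0$ is large, the last term in Proposition \ref{propU} has modulus at most
$\frac12e^{-c\xi_-}$. Hence
\begin{equation}\label{up}
E(r_n;+\infty)\le(1+C/T)\,\varepsilon_T .
\end{equation}

\emph{Lower bound.} We fix $R\ge R_0$ and use $\tilde r_n$. From
$\Re b(w)\le Re^{\Re w/R}$ and (\ref{g}),
\[
D(v)\le2Re^{-|\xi|/R}-\tfrac14e^{-|\xi|/(2R)},\qquad \xi\le-R .
\]
Since $c\ge1/R$, there is $\xi_0\ge R$, independent of $n$, such that for
$\xi\le-\xi_0$ the quantity $e^{-2\gamma D(v)}-1$ exceeds the modulus of the last
term in Proposition \ref{propU}. So at the points $v\in[0,T-\xi_0]$ where
$\chi(v)\in\pi\mathbb Z$, the weighted error of $\tilde r_n$ alternates in sign and
has modulus at least $(1-C/T)\varepsilon_T$. The number of these points is at least
\[
\frac{\chi(T-\xi_0)}{\pi}=2n-\frac{4\gamma}{\pi^2}
\int_{T-\xi_0}^{+\infty}\Re\tilde\rho(t+i\pi/2)\,dt .
\]
By (\ref{rho}), $\rho(u)=b(T-u)+b(-u-T)-(u\coth u-u)$. Hence the integrand is
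bounded by a multiple of $e^{-(t-T)/(2R)}$ that does not depend on $n$. There are
thus at least $2n-M+2$ points, for an integer $M$ independent of $n$. Lemma
\ref{dlvp} gives $E^*_{n-M}(+\infty)\ge(1-C/T)\varepsilon_T$. Replacing $n$ by $n+M$
and using (\ref{eT}), we obtain
\begin{equation}\label{low}
E_n^*(+\infty)\ge\mathcal E_n\bigl(1-\cO(n^{-1/2})\bigr).
\end{equation}

\emph{Conclusion.} The first claim in (i) follows from (\ref{eT}), (\ref{up}) and
(\ref{low}). The second follows by taking $m$ large, because
$\mathcal E_{n+m}/\mathcal E_n=1-\pi m\sqrt{\gamma/n}+o(n^{-1/2})$ for fixed $m$. In
case (ii) we have $e^{-\gamma R/4}=n^{-1/2}$, so $a=\cO(\varepsilon_Tn^{-1/2})$ by
(\ref{abound}). The same three estimates then give the result.
\end{proof}

\section{The transform for bounded operators}\label{sec4}

We now consider case (B), with $0\le\beta\le\alpha$. Let $\tau=\pi K'/K=\pi^2/(2P)$.
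Taking logarithms in the product expansion of $\operatorname{dn}$
\cite[\S\S20.5, 22.2]{DLMF}, we get
\[
\ln L(v)=\frac12\ln\Lambda-4\sum_{j=1,3,5,\dots}\frac{\cos(j\pi v/P)}{j\sinh(j\tau)} .
\]
The Dirichlet problem is therefore solved by
\begin{equation}\label{PhiB}
\Phi(u)=\frac{N\pi}{P}\,u+2\gamma\sum_{j=1,3,5,\dots}\frac{\sin(j\pi u/P)}{j\sinh^2(j\tau)},
\qquad|\Im u|<\pi .
\end{equation}
Indeed, for this function
\begin{equation}\label{p}
p(v)=2N\tau+\frac\gamma2\ln\Lambda-\gamma\ln L(v)\ \ge\ p_0:=2N\tau-\frac\gamma2\ln\Lambda,
\end{equation}
and the envelope in (\ref{env}) is the constant
\[
\varepsilon_\Lambda=4\sin(\alpha\pi)\,\Lambda^{-\gamma/2}e^{-(2n+1)\tau}.
\]
No rounding is needed here. Our approximation is
\begin{equation}\label{rB}
r_{n,\Lambda}=r_\psi+A(P),\qquad
A(P)=\Bigl(\frac{2NK}{P\sqrt\Lambda\,\Phi'(P)}\Bigr)^{2\alpha}\prod_{j=1}^n\frac{j-\alpha}{j+\alpha}.
\end{equation}
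The value of $A(P)$ follows from $\operatorname{sc}(K-w)\sim\sqrt\Lambda/w$ as
$w\to0$ and from the values of the Jacobi polynomials at $-1$.

For the relative error $\gamma=0$ and $\Phi$ is linear. The shifts are then simply
$\operatorname{sc}^2(K\theta_\ell/\pi)$, where $\cos\theta_\ell$ are the zeros of
$P_n^{(-\alpha,\alpha)}$. For $\alpha=1/2$ these are Zolotarev's shifts.

\subsection{Error estimate}

We need bounds that do not depend on $\Lambda$. They all come from one elementary
fact. If the imaginary part of an analytic function varies by at most $2\pi$ in a
disc of radius $\varrho$, then its derivative at the center is $\cO(1/\varrho)$.

Since $|\Im\ln L|<\pi$ in the strip $|\Im u|<\pi/2$, we first get
\begin{equation}\label{Lp}
|L'(u)/L(u)|\le C,\qquad|\Im u|\le3\pi/8 .
\end{equation}
We extend $p$ analytically by (\ref{p}), so that $|p'|\le C$ in the same region.
Recall that
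$\int_{\mathbb R}e^{ikw}\operatorname{sech}^2w\,dw=\pi k/\sinh(\pi k/2)$. Comparing
Fourier coefficients and shifting the path of integration, we find for
$|\eta|\le d$
\begin{equation}\label{conv}
\begin{split}
\Phi'(t+i\eta)&=\frac1{2\pi}\int_{\mathbb R}p(t-w+i\eta/2)\operatorname{sech}^2(w+i\eta/2)\,dw\\
&=\frac{p(t)}\pi+\cO(1).
\end{split}
\end{equation}
Assume that $p_0$ and $n$ are larger than a suitable constant. By (\ref{conv}), $\Phi$
is admissible and $2\Im\Phi(t+id)=\frac32p(t)+\cO(1)$. By (\ref{Lp}),
$|L(t+i\pi/4)|$ is comparable with $L(t)$. So Lemma \ref{lemd} and (\ref{Delta}) give
\begin{equation}\label{DB}
L(t)^\beta|\Delta(t+id)|\le CL(t)^{-\gamma}e^{-3p(t)/2}\le C\varepsilon_\Lambda e^{-p_0/2}.
\end{equation}

Next, $G_\lambda(t+id)$ is the derivative of $\ln(L(w)-\lambda)$ at $w=t+i\pi/4$.
The open disc of radius $\min(\pi/4,P/2)$ about this point meets at most one of the
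lines $\Re w\in P\mathbb Z$. Hence $L-\lambda$ omits one of the two closed real
half-axes in this disc, and $|G_\lambda(t+id)|\le C(1+1/P)$. If
$\lambda\ge2|L(w)|$, then (\ref{Lp}) also gives $|G_\lambda(t+id)|\le CL(t)/\lambda$.
Since $0\le\beta<1$, in all cases
\[
\lambda^\beta|G_\lambda(t+id)|\le C(1+1/P)\,L(t)^\beta,\qquad 1\le\lambda\le\Lambda .
\]
Together with (\ref{DB}), this shows that
\begin{equation}\label{IB}
\lambda^\beta|I(\lambda)|\le C(1+P)\,e^{-p_0/2}\,\varepsilon_\Lambda .
\end{equation}

\begin{theorem}\label{thB}
Let $0<\alpha<1$ and $0\le\beta\le\alpha$. There is $n_0=n_0(\alpha,\beta)$ with the
following property. If $n\ge n_0$, $1<\Lambda<+\infty$ and $p_0\ge4\ln n$, then
$r_{n,\Lambda}$ is well defined by (\ref{nodes}), (\ref{PhiB}) and (\ref{rB}), and both
$E(r_{n,\Lambda};\Lambda)$ and $E_n^*(\Lambda)$ equal
\[
\varepsilon_\Lambda\bigl(1+\cO(p_0^{-1}+n^{-1})\bigr),
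\]
with constants independent of $\Lambda$.
\end{theorem}

\begin{proof}
By (\ref{p}) we have $P\le N\pi^2/p_0$, so the right-hand side of (\ref{IB}) is
$\cO(\varepsilon_\Lambda/n)$. Proposition \ref{properr} and Lemma \ref{lemd}, with
$y=p(v)/2$, then give
\[
\lambda^\beta(\lambda^{-\alpha}-r_{n,\Lambda}(\lambda))
=\varepsilon_\Lambda\bigl[\cos\chi(v)+\cO(p_0^{-1}+n^{-1})\bigr],\qquad\lambda=L(v).
\]
This proves the upper bound. On $[0,P]$ the phase $\chi$ increases from $0$ to
$(2n+1)\pi$. There are thus $2n+2$ points of alternation, and Lemma \ref{dlvp} gives
the lower bound.
\end{proof}

For fixed $\Lambda$, $p_0$ grows linearly in $n$, and the rule is optimal up to a
factor $1+\cO(1/n)$. Each further node multiplies $\varepsilon_\Lambda$ by
$e^{-2\tau}$. So for large $n$ a single extra node beats the best approximation.

As a small illustration, outside the range of the theorem, take $\alpha=1/4$,
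$\beta=0$, $\Lambda=2$ and $n=1$. The formulas give
\[
r_{1,2}(\lambda)\approx0.548834+\frac{0.830309}{\lambda+0.841116}.
\]
Its errors at $\lambda=1,\ 1.19,\ 1.68,\ 2$ alternate in sign, and their moduli all
lie between $1.8\cdot10^{-4}$ and $1.9\cdot10^{-4}$.

\subsection{Uniformity with respect to the spectrum}

When $\Lambda$ is too large for Theorem \ref{thB} to be accurate, the rule of Section
\ref{sec3} is already nearly optimal on $[1,\Lambda]$.

\begin{theorem}\label{thAll}
Let $0\le\beta<\alpha<1$ and $1<\Lambda\le+\infty$. Let $r=r_{n,\Lambda}$ if $\Lambda$
is finite and $p_0\ge n^{1/6}$, and let $r$ be the rule of Theorem \ref{thU}(ii)
otherwise. Then
\[
E(r;\Lambda)\le\bigl(1+Cn^{-1/6}\bigr)E_n^*(\Lambda),\qquad n\ge n_1,
\]
where $C$ and $n_1$ depend only on $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
The first case is covered by Theorem \ref{thB}. As a function of $\Lambda$, $p_0$
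decreases continuously from $+\infty$ to $-\infty$. So the second case is
$\Lambda>\Lambda_*$, where $\Lambda_*$ is defined by $p_0=n^{1/6}$. In that case
$E(r;\Lambda)\le E(r;+\infty)$ and $E_n^*(\Lambda)\ge E_n^*(\Lambda_*)$. By Theorems
\ref{thU} and \ref{thB}, it is enough to show that
$\varepsilon_{\Lambda_*}=\mathcal E_n(1+\cO(n^{-1/6}))$.

By (\ref{p}), $\Lambda_*\to+\infty$ as $n\to+\infty$. The expansion of the nome
\cite[\S19.5]{DLMF} then gives $2P=\ln(16\Lambda_*)+\cO(1/\Lambda_*)$. Hence
\begin{gather*}
\varepsilon_{\Lambda_*}=4^{1+\gamma}\sin(\alpha\pi)
\exp\Bigl(-\frac{N\pi^2}P-\gamma P+\cO(1/\Lambda_*)\Bigr),\\
\frac{N\pi^2}P-\gamma P=n^{1/6}+\cO(1).
\end{gather*}
The second relation implies
\[
\frac{N\pi^2}P+\gamma P=\sqrt{4\pi^2\gamma N+\cO(n^{1/3})}=2\pi\sqrt{\gamma n}+\cO(n^{-1/6}).
\]
It follows also that $P\sim\pi\sqrt{n/\gamma}$, so the term $\cO(1/\Lambda_*)$ is
negligible.
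\end{proof}

\section{Conclusions}\label{sec5}

We have shown that, for a fixed exponent and self-adjoint operators, the asymptotic
gap between the trapezoidal rule and the best real rational approximation of
$\cL^{-\alpha}$ can be closed by an explicit change of variable. In the unbounded
case no information on the spectrum is needed beyond its lower bound. For a given
accuracy, the number of inversions is then asymptotically $(1-\alpha)/2$ times the
number prescribed by the single-exponential bound of \cite{AN}, and it exceeds the
minimum by a bounded amount.

The results are asymptotic in $n$. We have not computed the constants $R_0$ and $m$,
and we make no claim of uniformity as $\alpha$ tends to $0$ or $1$. The proof requires
a large rounding length $R$, which costs about $\gamma R^2/3$ nodes by (\ref{T}). The
best choice of $R$ for moderate $n$ remains to be studied.

\end{document}
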